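# Convergence and Collapse in Networked Self-Consuming Generative Ecosystems: An Architecture-Free Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly retrained on one another's output. Existing guarantees for such networks are local, or concern linear and regular parametric models. This paper determines which networks are safe for *every* choice of model classes. We treat all strongly connected interaction graphs, all mixing weights, and all smooth separable proper losses on bounded densities, including maximum likelihood. Two kinds of system, which we call *conservative*, are stable at every synthetic-data ratio: a single model, and a reversible network trained with a quadratic loss. In every other system, retraining can simulate an arbitrary differential equation, however small the synthetic fraction. Stability of these systems is decided by a finite-dimensional *feedback index*. Below one, errors remain at the level of the approximation and training errors forever, from any initialization. Above one, there are well-specified models that achieve error $O(1/n)$ from $n$ real samples but, with probability bounded away from zero, reach constant error after $O(\log n)$ rounds. This happens although every round contains a fixed fraction of fresh real data. For the quadratic loss, the index is twice the spectral radius of the matrix of synthetic-data fractions, and no loss has a smaller index. For maximum likelihood without a uniform density bound, no positive synthetic fraction makes a cycle of two or more models safe.

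## 1 Introduction

Output from generative models now flows back into the data on which their successors are trained. Such *self-consuming loops* can cause model collapse [2, 3]. The usual remedy is to keep real data in the loop. For a single regular model, this yields local stability [4, 5].

However, deployed models also consume each other's output. Wei, Zhang and Zhang [1] describe this by a weighted directed graph. Assuming that a fixed point exists, they give a sufficient condition for its local stability, and they leave the global behavior of heterogeneous nonconvex systems open. Wu, Zhou and Su [6] characterize collapse on a graph for linear regression and, asymptotically, for regular M-estimators. In their setting, no model collapses if every model can be reached from a source of real data. Neither analysis says what a network and a supply of real data guarantee when the participating architectures are unknown and nonconvex.

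In this paper, we answer that question. The answer depends on the training loss as well as the graph. It is expressed through one structural property, *conservativeness*, and one number, the *feedback index* $\Gamma$.

| System | Possible trajectories | Worst-case error |
|---|---|---|
| Conservative | Lyapunov function; periods at most 2 | Bounded amplification at every ratio |
| Not conservative, $\Gamma<1$ | Arbitrary | Bounded amplification |
| Not conservative, $\Gamma>1$ | Arbitrary | Exponential growth to a constant |

Related work and the origins of our tools are discussed in Appx. B. Our contributions are as follows.

- **A dichotomy for convergence.** Every system either has a Lyapunov function or can simulate every smooth flow, and we identify which (Sec. 3).
- **A necessary and sufficient condition for stability.** Apart from the boundary $\Gamma=1$, a system is stable for all model classes if and only if it is conservative or $\Gamma<1$ (Sec. 4).
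- **Collapse despite fresh data and correct specification.** In the unstable regime, sampling noise alone can trigger collapse in logarithmically many rounds. Under maximum likelihood, the models can also become nearly mutually singular (Sec. 4).
- **A safeguard.** Mixing each new model with its pre-trained checkpoint restores stability on every network, without knowledge of which samples are synthetic (Sec. 5).

## 2 Problem Formulation

Let $(\mathcal X,\mu)$ be an atomless standard probability space. Fix $B>1$ and let $J=[1/B,B]$. Except in Sec. 5, a *density* is a probability density with respect to $\mu$ that takes values in $J$. There are $K$ models, and model $i$ has an arbitrary class $\mathcal P_i$ of densities. The classes do not change over time. The real data have density $q$.

**Data flow.** As in [1], $\mathbf W=[w_{ij}]$ is row-stochastic, and $\lambda_i>0$ is the synthetic-to-real ratio of model $i$. Put
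$$s_i=\frac{\lambda_i}{1+\lambda_i},\qquad A_{ij}=s_iw_{ij}.$$
Thus $A_{ij}$ is the fraction of model $i$'s training data that comes from model $j$. Self-loops are allowed. Unless stated otherwise, the graph is strongly connected. We write $\rho(\mathbf A)$ for the spectral radius.

**Training loss.** Let $\psi\in C^2(J)$ with $\psi''>0$. The associated separable proper loss [10] is
$$\ell(p,x)=-\psi'(p(x))+\int\big(p\,\psi'(p)-\psi(p)\big)\,d\mu .$$
Up to a term free of $p$, its expectation under a density $m$ equals
$$D(m,p)=\int d(m,p)\,d\mu,\qquad d(a,b)=\psi(a)-\psi(b)-\psi'(b)(a-b).$$
The choice $\psi(u)=u\log u$ gives maximum likelihood, with $D=\mathrm{KL}$. We call $\psi$ *quadratic* if $\psi''$ is constant on $J$. In that case $D$ is a multiple of the squared $L^2$ distance.

**Iterative training loop.** Starting from $p_i^0\in\mathcal P_i$, *exact retraining* is
$$m_i^t=(1-s_i)q+\sum_jA_{ij}p_j^{t-1},\qquad p_i^t\in\arg\min_{p\in\mathcal P_i}D(m_i^t,p).\tag{1}$$
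For maximum likelihood this is the update of [1]. More generally, a possibly random choice $p_i^t\in\mathcal P_i$ is *$\xi$-accurate* if
$$\mathbb E\Big[D(m_i^t,p_i^t)-\inf_{p\in\mathcal P_i}D(m_i^t,p)\Big]\le\xi\quad\text{for all }i,t.$$
This covers both sampling error and optimization error. The *error* of model $i$ is $e_i^t=D(q,p_i^t)$.

**Definition 2.1 (Stability).** The system $(\psi,\mathbf A)$ is *stable* if there is a constant $C$ such that exact retraining satisfies $\max_ie_i^t\le C\max_ie_i^0$ for all $t$, all real densities, all model classes and all initializations.

**Objectives.** We ask two questions.

- Which losses and graphs force retraining to settle down, and what can happen otherwise?
- Which losses, graphs and mixing weights are stable?

Sec. 3 answers the first and Sec. 4 the second. Unless stated otherwise, $c,C>0$ denote constants that depend only on $\psi$, $B$ and $\mathbf A$.

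## 3 Convergence Analysis

### 3.1 Conservative systems

The matrix $\mathbf A$ is *reversible* if there is a positive vector $\pi$ with $\pi_iA_{ij}=\pi_jA_{ji}$ for all $i,j$. This holds when $\mathbf W$ is symmetric. It also holds when all models draw their synthetic data from one shared pool, so that the rows of $\mathbf W$ coincide. It fails for a directed ring of three or more models.

**Definition 3.1 (Conservative system).** The system $(\psi,\mathbf A)$ is *conservative* if $K=1$, or if $\psi$ is quadratic and $\mathbf A$ is reversible.

**Proposition 3.2 (Conservative systems are stable).** *In a conservative system, $\xi$-accurate retraining satisfies*
$$\max_i\mathbb Ee_i^t\le C\big(\max_i\mathbb Ee_i^0+t\xi\big).$$
*Every periodic orbit of (1) along which the minimizers are unique has period at most two.*

The proof, in Appx. C.2, exhibits a Lyapunov function. It places no restriction on the ratios $\lambda_i$.

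### 3.2 Universality of all other systems

**Theorem 3.3 (Arbitrary dynamics).** *Suppose $(\psi,\mathbf A)$ is not conservative. Let $q\equiv1$ and $\varepsilon>0$. The following hold with classes all of whose members have error at most $\varepsilon$.*

*(a) For every sufficiently large $P$, there are finite classes for which (1) has an orbit of minimal period $P$, with unique minimizers.*

*(b) Let $v$ be a $C^1$ vector field on the torus $\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$, and let $T>0$. There is a constant $C_{v,T}$ such that, for all small $h>0$, there are identifiable $C^1$ families $\mathcal P_i=\{p_{i,\theta}:\theta\in\mathbb T^r\}$ with the following property. If $\dot\vartheta=v(\vartheta)$ and all models start at the parameter $\vartheta(0)$, then every trajectory of (1) satisfies*
$$\max_i\|\theta_i^t-\vartheta(th)\|_\infty\le C_{v,T}\,h\qquad(0\le t\le T/h).$$

The proof is in Appx. C.3. Its idea is to encode a phase in each density so that *every model perceives its parents as being ahead of it*. On an irreversible graph, suitable phase offsets can be placed around a cycle. On a reversible graph, a nonquadratic loss makes different models sensitive to different regions of $\mathcal X$. Each model can then lag behind in the region to which it is most sensitive. The linear equations for the offsets turn out to be solvable whenever the system is not conservative.

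**Impact of graph topology.** For maximum likelihood, self-loops and longer cycles therefore play different roles.

**Corollary 3.4 (Cycles).** *Let $\psi$ be nonquadratic, and let the graph be arbitrary. The following are equivalent.*

1. *For every real density and all finite classes, every orbit of (1) with unique minimizers is eventually constant.*
2. *The graph has no directed cycle through two or more models.*

## 4 Stability & Diversity Analysis

### 4.1 The feedback index

A network that never converges may still remain accurate. To decide when it does, we compare two effects of deviating from $q$: the gain from agreeing with the parents' deviations, and the cost of the deviation itself.

**Definition 4.1 (Feedback index).**
$$\Gamma=\inf_{\pi\in(0,\infty)^K}\ \sup_{x}\ \frac{\sum_{i,j}\pi_iA_{ij}\,(x_j-x_0)\big(\psi'(x_i)-\psi'(x_0)\big)}{\sum_i\pi_i\,d(x_0,x_i)},\tag{2}$$
where the supremum is over nonconstant vectors $x=(x_0,x_1,\dots,x_K)\in J^{K+1}$.

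The index involves no model class and no fixed point. Our main result is the following.

**Theorem 4.2 (Classification).** *Suppose $\Gamma\ne1$. Then $(\psi,\mathbf A)$ is stable if and only if it is conservative or $\Gamma<1$.*

It follows at once from Prop. 3.2 and the next two theorems, both of which say more.

**Theorem 4.3 (Global stability).** *Suppose $\Gamma<1$, and suppose each $\mathcal P_i$ contains a density of error at most $\varepsilon$. There is $\beta<1$, depending only on $\psi,B,\mathbf A$, such that $\xi$-accurate retraining from any initialization satisfies*
$$\max_i\mathbb Ee_i^t\le C\big(\beta^t\max_i\mathbb Ee_i^0+\varepsilon+\xi\big)\quad\text{for all }t.$$
*The same holds if model $i$ uses its own real density $q_i$ in (1), provided $D(q,q_i)\le\varepsilon$.*

**Theorem 4.4 (Collapse).** *Suppose $(\psi,\mathbf A)$ is not conservative and $\Gamma>1$. There are a real density $q$, countable classes $\mathcal P_i$ that contain $q$, and constants $g>1$ and $V_i>0$, such that the following hold.*

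*(a) For every $N\ge1$, there is an orbit of (1) with unique minimizers and*
$$e_i^t=V_i\min\{1,g^{t-N}\}\quad\text{for all }i,t.$$
*The same orbit occurs for finite subclasses in which each $p_i^0$ is the unique best fit to the real data.*

*(b) Let each model minimize the empirical loss, first on $n$ samples from $q$ and then, in round $t$, on $n$ fresh samples from $m_i^t$. Samples are drawn independently. Then $\mathbb Ee_i^0\le C/n$, but for all large $n$,*
$$\Pr\big[e_i^t=V_i\ \text{ for all } i\text{ and all } C\log n\le t\le e^{cn}\big]\ge c.$$

*(c) Empirical loss minimization over these classes is $Cn^{-1/2}$-accurate for every training density.*

The proofs are in Appx. C.4 and C.5. The classes in Thm. 4.4 do not depend on $n$. By part (c) and Prop. 3.2, each of these models would have expected error $O((1+t)/\sqrt n)$ if it consumed only its own output, at any fixed ratio. The rapid collapse is therefore caused by the interaction between models.

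### 4.2 Impact of the loss

**Proposition 4.5 (Values of the index).**

1. *For every loss, $\Gamma\ge2\rho(\mathbf A)$. Equality holds for quadratic losses.*
2. *If $s_i\equiv s$ and $\psi$ is not quadratic, then $\Gamma>2s=2\rho(\mathbf A)$.*
3. *For maximum likelihood, $\Gamma\ge2\log B\cdot\min_is_i$.*

In particular, when most of every model's data is synthetic, the conservative systems are the only stable ones. For quadratic losses the classification becomes purely spectral, and it extends to the maximum mean discrepancy (MMD).

**Corollary 4.6 (Quadratic and kernel losses).** *Let $D$ be the squared $L^2$ distance, or the squared MMD of a bounded characteristic kernel. If $\rho(\mathbf A)\neq1/2$, the system is stable if and only if $\mathbf A$ is reversible or $\rho(\mathbf A)<1/2$.*

Under these losses, a shared pool is stable at every synthetic fraction. A directed ring of $K\ge3$ models changes from stable to unstable when $(s_1\cdots s_K)^{1/K}$ crosses $1/2$. Maximum likelihood behaves very differently.

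**Corollary 4.7 (Total collapse and spurious diversity).** *Consider maximum likelihood with $K\ge2$, any ratios $\lambda_i>0$, and any $\eta>0$. For $B$ large enough, Thm. 4.4 holds with $q\equiv1$ and with the following addition. Once the errors reach the values $V_i$, every model is at total variation distance at least $1-\eta$ from $q$ and from every other model.*

Maximum likelihood does not depend on the reference measure, so Cor. 4.7 applies to every atomless real distribution. Models with identical real data and correctly specified classes can thus be driven almost maximally far apart. In the diversity bound of [1], such disagreement is accounted for entirely by the residual term. The proofs for this subsection are in Appx. C.6.

## 5 Mitigation

Thm. 4.4 concerns learners that return a member of their class. A small departure from the class removes the instability. In this section, densities need not be bounded, the graph is arbitrary, and $e_i^t=\mathrm{KL}(q\|p_i^t)$.

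Let the checkpoints $p_i^0$ be everywhere positive, with finite error. In round $t$, model $i$ first obtains a density $\tilde p$ by any training method. It then draws $n$ held-out samples $X_1,\dots,X_n$ from the contaminated mixture $m_i^t$ and releases $p_i^t=p_{\hat\alpha}$, where
$$p_\alpha=\alpha p_i^0+(1-\alpha)\tilde p,\qquad \hat\alpha=\frac{\int_0^1\alpha\prod_kp_\alpha(X_k)\,d\alpha}{\int_0^1\prod_kp_\alpha(X_k)\,d\alpha}.$$

**Proposition 5.1 (Checkpoint mixing).** *For all $t$, entrywise,*
$$\mathbb E\,\mathbf e^t\le(\mathbf I-\mathbf A)^{-1}\Big(\mathbf e^0+\tfrac1{n+1}\mathbf 1\Big).$$
*The expected log loss of $p_i^t$ on $m_i^t$ exceeds that of $\tilde p$ by at most $1/(n+1)$.*

The proof is in Appx. C.7. The second statement shows that the safeguard gives up almost none of the fit that retraining achieves on the current data.

## 6 Conclusion

For a single model, exact self-consuming retraining is a descent method. On a strongly connected network of two or more models, this structure survives only when the loss is quadratic and the data flow is reversible. In all other cases, real data cannot guarantee convergence, and the feedback index determines whether it guarantees accuracy.

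## References

[1] X. Wei, Y. Zhang, X. Zhang. Stability and diversity of networked self-consuming generative ecosystems. arXiv:2610.09409, 2026.

[2] I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.

[3] S. Alemohammad et al. Self-consuming generative models go MAD. *ICLR*, 2024.

[4] Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

[5] D. Ferbach, Q. Bertrand, A. J. Bose, G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. *NeurIPS*, 2024.

[6] Y. Wu, K. Zhou, W. Su. When does model collapse occur in structured interactive learning? arXiv:2605.20151, 2026.

[7] K. Wang, H. Niu, D. Li. Can generative artificial intelligence survive data contamination? Theoretical guarantees under contaminated recursive training. arXiv:2602.16065, 2026.

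[8] D. Barzilai, O. Shamir. When models don't collapse: On the consistency of iterative MLE. *NeurIPS*, 2025.

[9] M. Marchi, J. P. Silvestre, B. Gharesifard, P. Tabuada. Preventing model collapse: A Fisher-Rao perspective on the dynamics of training with synthetic data. arXiv:2609.18878, 2026.

[10] T. Gneiting, A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.

[11] E. Goles, J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 1980.

[12] S. Poljak, M. Sůra. On periodical behaviour in societies with symmetric influences. *Combinatorica*, 1983.

[13] S. Smale. On the differential equations of species in competition. *J. Mathematical Biology*, 1976.

[14] H. Sakaguchi, Y. Kuramoto. A soluble active rotator model showing phase transitions via mutual entrainment. *Progress of Theoretical Physics*, 1986.

[15] J. C. Willems, R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Automatic Control*, 1968.

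[16] I. Esponda, D. Pouzo. Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 2016.

[17] J. Q. Li, A. R. Barron. Mixture density estimation. *NIPS*, 1999.

[18] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1991.

[19] J. Mourtada, S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

## Appendix A. Limitations and Future Directions

We do not decide stability for nonconservative systems with $\Gamma=1$.

The classification is a worst-case statement over model classes. Our counterexamples are constructed for the purpose, and the constants in Thm. 4.4 may be poor. We report no experiments and do not claim that a particular neural architecture collapses in this way. The examples show that any guarantee in the unstable regime must use properties of the architecture or of the training method. Identifying such properties for deep models is a natural next step.

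Score matching, accumulating data and time-varying graphs are not covered.

## Appendix B. Related Work

**Single-model loops.** Bertrand et al. [4] prove local stability for small synthetic ratios and ask whether conditions of this kind are necessary. Ferbach et al. [5] allow any ratio when the model is sufficiently accurate. For stability in the sense of Def. 2.1, our results show that a condition on the ratio is needed exactly for nonconservative networks. Wang et al. [7] prove convergence for learners that are uniformly accurate on a convex class of distributions. Marchi et al. [9] derive sufficient real-data rates on the simplex. Barzilai and Shamir [8] construct consistent families that collapse under iterated maximum likelihood. Their examples receive no fresh real data and have no uniform density bounds, whereas Thm. 4.4 has both.

**Multi-model ecosystems.** The framework is that of [1], and the closest necessary and sufficient condition is that of [6]. Thm. 4.4 contradicts neither, because its classes are not regular parametric families. It shows that, without regularity, direct access to real data at every node does not prevent collapse.

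**Origins of the tools.** The two-step energy in Prop. 3.2 adapts the argument of [11, 12] for symmetric threshold networks. Thm. 3.3 is in the spirit of Smale's theorem on competing species [13], and its construction resembles oscillators with phase lags [14]. Rearrangement inequalities were used for stability analysis in [15]. The self-confirming densities of Lemma C.3 are related to Berk–Nash equilibria [16]. Prop. 5.1 combines a density-ratio inequality of the type in [17], Cover's weights [18], and a leave-one-out argument as in [19].

## Appendix C. Proofs

### C.1 Preliminaries

Since $\psi''$ is bounded above and below, $D(p,p')$ is comparable to $\|p-p'\|_2^2$. Direct expansion gives
$$D(m,q)-D(m,p)=\int(m-q)\big(\psi'(p)-\psi'(q)\big)\,d\mu-D(q,p).\tag{3}$$
For a profile $\mathbf p=(p_1,\dots,p_K)$ and a candidate $p$, define
$$G_i(\mathbf p,p)=\sum_jA_{ij}\int(p_j-q)\big(\psi'(p)-\psi'(q)\big)\,d\mu,\qquad S_i(\mathbf p,p)=G_i(\mathbf p,p)-D(q,p).$$
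By (3), exact retraining maximizes the *score* $S_i(\mathbf p^{t-1},\cdot)$ over $\mathcal P_i$. The score of $q$ is zero.

All atomless standard probability spaces are isomorphic, so we may build examples on products and disjoint unions. We normalize functions as follows.

**Lemma C.1 (Padding).** *Let $q$ and $F_i^\theta$ be $J$-valued functions on a probability space $Y$, with integrals that do not depend on the parameter $\theta$. Rescale $Y$ to have mass $\sigma$. Adjoin an interval of mass $1-\sigma$, and extend each function to it by the constant that makes its integral one. For $\sigma\le\sigma_0(B)$, the extensions are densities. Each value of $G_i$ and of $D(q,F_i^\theta)$ becomes $\sigma$ times its former value, plus an $O(\sigma^2)$ term that does not depend on the parameters.*

*Proof.* The constants are $(1-\sigma\int F)/(1-\sigma)=1+O(\sigma)$ and do not depend on $\theta$. On the new interval, both integrands are therefore $O(\sigma^2)$. ∎

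### C.2 Proof of Proposition 3.2

Expected loss is linear in the data distribution. Hence, up to a term free of $p$,
$$D(m_i^t,p)=(1-s_i)D(q,p)+\sum_jA_{ij}D(p_j^{t-1},p).\tag{4}$$

Let $K=1$. Comparing $p^t$ with the candidate $p^{t-1}$ gives
$$(1-s)\,\mathbb Ee^t+s\,\mathbb ED(p^{t-1},p^t)\le(1-s)\,\mathbb Ee^{t-1}+\xi.\tag{5}$$
This proves the bound. Under exact retraining, the error strictly decreases whenever the model changes, so periodic orbits are constant.

Now let $\psi$ be quadratic and $\pi_iA_{ij}=\pi_jA_{ji}$. Since $D$ is symmetric, so is
$$\Phi(\mathbf p,\mathbf p')=\sum_i\pi_i(1-s_i)\big[D(q,p_i)+D(q,p_i')\big]+\sum_{i,j}\pi_iA_{ij}D(p_j,p_i').$$
By (4), exact retraining from $\mathbf p$ minimizes $\Phi(\mathbf p,\cdot)$ over $\prod_i\mathcal P_i$. Setting $\mathbf p^{-1}=\mathbf p^0$, we obtain
$$\mathbb E\Phi(\mathbf p^t,\mathbf p^{t+1})\le\mathbb E\Phi(\mathbf p^t,\mathbf p^{t-1})+C\xi=\mathbb E\Phi(\mathbf p^{t-1},\mathbf p^t)+C\xi.$$
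Also $\Phi(\mathbf p^{t-1},\mathbf p^t)\ge c\max_ie_i^t$, and the triangle inequality gives $\Phi(\mathbf p^0,\mathbf p^0)\le C\sum_ie_i^0$. The bound follows.

On an exact periodic orbit, $\Phi(\mathbf p^{t-1},\mathbf p^t)$ is constant. Thus $\mathbf p^{t-1}$ also minimizes $\Phi(\mathbf p^t,\cdot)$, and uniqueness forces $\mathbf p^{t+1}=\mathbf p^{t-1}$. ∎

### C.3 Proofs of Theorem 3.3 and Corollary 3.4

Assume the system is not conservative, so that $K\ge2$. For $[\zeta-\delta,\zeta+\delta]\subset J$, put
$$\kappa(\zeta)=\frac{\delta}{2\pi}\int_0^{2\pi}\cos y\;\psi'(\zeta+\delta\cos y)\,dy.$$
This is positive because $\psi'$ is increasing. Moreover, $\kappa(\zeta)=\delta^2\psi''(\zeta)/2+o(\delta^2)$. Fix two levels $\zeta^\pm$ in the interior of $J$ and a small $\delta>0$. If $\psi$ is not quadratic, choose them so that $\kappa(\zeta^+)\neq\kappa(\zeta^-)$.

Let $\Omega$ be the finite set of tuples $\omega=(i,j,\zeta,\zeta')$ with $i\ne j$ and $\zeta,\zeta'\in\{\zeta^\pm\}$. Models $i$ and $j$ are *active* in $\omega$, with levels $\zeta_i(\omega)=\zeta$ and $\zeta_j(\omega)=\zeta'$. For any two models $i,j$, possibly equal, set
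$$b_{ij\omega}=\begin{cases}A_{ij}\,\kappa(\zeta_i(\omega))&\text{if both are active in }\omega,\\0&\text{otherwise,}\end{cases}\qquad b_i=\sum_{j,\omega}b_{ij\omega}>0.$$

**Lemma C.2 (Every model can lag behind its parents).** *There are real offsets $z_i(\omega)$, equal to zero for the first model of each tuple, such that*
$$\sum_{j,\omega}b_{ij\omega}\big(z_j(\omega)-z_i(\omega)\big)=b_i\quad\text{for every }i.\tag{6}$$

*Proof.* Give the second model of $\omega$ the offset $z(\omega)$. With $\mathbf u_i$ the standard basis vectors, the vector of left-hand sides of (6) is
$$\sum_{\omega=(i,j,\zeta,\zeta')}z(\omega)\big[A_{ij}\kappa(\zeta)\,\mathbf u_i-A_{ji}\kappa(\zeta')\,\mathbf u_j\big].$$
It suffices to show that the bracketed vectors span $\mathbb R^K$. If they do not, some real vector $\pi\ne0$ satisfies
$$\pi_iA_{ij}\kappa(\zeta)=\pi_jA_{ji}\kappa(\zeta')\quad\text{for all }(i,j,\zeta,\zeta')\in\Omega.\tag{7}$$
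Taking $\zeta=\zeta'$ gives $\pi_iA_{ij}=\pi_jA_{ji}$. If $\pi_i\ne0$ and $A_{ij}>0$, it follows that $\pi_j\neq0$. By strong connectivity no entry of $\pi$ vanishes, so $\mathbf A$ is reversible with weights $|\pi_i|$. Applying (7) to an edge between distinct models then gives $\kappa(\zeta^+)=\kappa(\zeta^-)$, so $\psi$ is quadratic. The system is thus conservative, a contradiction. ∎

**The families.** Equip $Y=\Omega\times\{1,\dots,r\}\times[0,2\pi)$ with the uniform measure, and let $q\equiv1$. For $\theta\in\mathbb T^r$, define
$$F_i^\theta(\omega,k,y)=\zeta_i(\omega)+\delta\cos\big(y+\theta_k+h\,z_i(\omega)v_k(\theta)\big)$$
if $i$ is active in $\omega$, and $F_i^\theta=1$ otherwise. The distribution of $F_i^\theta$ does not depend on $\theta$. Hence neither its integral nor $D(q,F_i^\theta)$ depends on $\theta$.

Apply Lemma C.1 with $\sigma$ small enough that all errors are at most $\varepsilon$, and call the resulting densities $p_{i,\theta}$. They are identifiable, because $\theta$ can be read off from any tuple whose first model is $i$.

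For any phases $\phi,\phi'$,
$$\frac1{2\pi}\int_0^{2\pi}\delta\cos(y+\phi)\,\psi'\big(\zeta+\delta\cos(y+\phi')\big)\,dy=\kappa(\zeta)\cos(\phi-\phi').$$
Suppose the current parameters are $\theta_1,\dots,\theta_K\in\mathbb T^r$. Up to an additive constant and a positive factor, both $G_i$ and the score of a candidate $\theta'$ therefore equal
$$\Lambda_i(\theta')=\sum_{k=1}^r\sum_{j,\omega}b_{ij\omega}\cos\Delta_{j\omega k},\tag{8}$$
where
$$\Delta_{j\omega k}=\theta_{j,k}-\theta'_k+h\big[z_j(\omega)v_k(\theta_j)-z_i(\omega)v_k(\theta')\big].$$

**Proof of Theorem 3.3(a).** Take $r=1$, $v\equiv1$ and $h=2\pi/P$, and restrict the parameters to the $P$ multiples of $h$. If all models are at $kh$, then
$$\Lambda_i(lh)=\mathrm{Re}\big(Z_i\,e^{-\mathrm ih(l-k)}\big),\qquad Z_i=\sum_{j,\omega}b_{ij\omega}\,e^{\mathrm ih(z_j(\omega)-z_i(\omega))}.$$
By (6), $Z_i=b_i(1+\mathrm ih+O(h^2))$. For large $P$ we thus have $Z_i\ne0$ and $|\arg Z_i-h|<h/2$. So $\Lambda_i(lh)$ depends only on $l-k$, and it is uniquely maximized at $l\equiv k+1\pmod P$. Every model advances by one step in every round. ∎

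We call this system the *clock of period $P$*.

**Proof of Theorem 3.3(b).** Write $\vartheta=\vartheta(th)$ and $\chi_t=h+\max_j\|\theta_j^t-\vartheta\|_\infty$. Suppose $\chi_t\le\sqrt h$. Implicit constants may depend on $v$.

At the candidate $\vartheta$, all the $\Delta_{j\omega k}$ are $O(\chi_t)$. Any maximizer $\theta'$ of (8) therefore satisfies
$$\sum_{k,j,\omega} b_{ij\omega}(1-\cos\Delta_{j\omega k})=O(\chi_t^2).$$
Hence $\theta'=\vartheta+O(\chi_t)$, and we may work in a coordinate chart around $\vartheta$.

The first-order condition in coordinate $k$ reads
$$\sum_{j,\omega}b_{ij\omega}\sin\Delta_{j\omega k}=O(h\chi_t),$$
where the right side collects the terms that contain derivatives of $v$. We have $\sin\Delta=\Delta+O(\chi_t^3)$ and $\chi_t^3\le h\chi_t$. Moreover,
$$\Delta_{j\omega k}=\theta^t_{j,k}-\theta'_k+h\big(z_j(\omega)-z_i(\omega)\big)v_k(\vartheta)+O(h\chi_t).$$
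Using (6), we conclude that
$$\theta_i^{t+1}=\sum_jQ_{ij}\theta_j^t+h\,v(\vartheta)+O(h\chi_t),\qquad Q_{ij}=\frac1{b_i}\sum_\omega b_{ij\omega}.$$

The matrix $Q$ is row-stochastic, and $\vartheta((t+1)h)=\vartheta+hv(\vartheta)+O(h^2)$. Thus $\chi_{t+1}\le(1+C_vh)\chi_t$. Since $\chi_0=h$, induction gives $\chi_t\le he^{C_vT}\le\sqrt h$ for all $t\le T/h$, once $h$ is small. ∎

**Proof of Corollary 3.4.** Suppose a cycle through two or more models exists. Run a clock on its strongly connected component, and give every other model the class $\{q\}$. The output of those models then counts as real data, so Thm. 3.3(a) applies.

Otherwise, order the models so that every parent other than the model itself comes earlier. Suppose the earlier models have stopped changing. If the next model has no self-loop, its training density is constant, and so is its unique minimizer. If it has a self-loop, it is a single-model loop with a fixed effective real density. By (5), its error relative to that density strictly decreases at each change. Its class is finite, so it stops changing. Induction completes the proof. ∎

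### C.4 Proof of Theorem 4.3

Choose $\pi>0$ and $\gamma\in(0,1)$ such that the supremum in (2) is at most $\gamma$. Write $G_i^t=G_i(\mathbf p^{t-1},p_i^t)$.

*Step 1: Rearrangement in time.* We claim that, for every sequence of profiles and all $0\le k<T$,
$$\sum_{t=k+1}^T\sum_i\pi_iG_i^t\le\gamma\sum_{t=k}^T\sum_i\pi_ie_i^t.\tag{9}$$
Fix a point of $\mathcal X$, and let $x_0$ and $x_i^t$ be the values of $q$ and $p_i^t$ there. For each $i$, form the list $(x_i^k,\dots,x_i^T,x_0)$. Let $x_i^{(1)}\le x_i^{(2)}\le\cdots$ be its entries in increasing order. Then
$$\sum_{t=k+1}^T(x_j^{t-1}-x_0)\big(\psi'(x_i^t)-\psi'(x_0)\big)\le\sum_l\big(x_j^{(l)}-x_0\big)\big(\psi'(x_i^{(l)})-\psi'(x_0)\big).$$
Indeed, the left side pairs list $j$ with a cyclic shift of list $i$, and the two extra terms of that pairing vanish. Since $\psi'$ is increasing, the rearrangement inequality applies.

Multiply by $\pi_iA_{ij}$ and sum over $i,j$. For each rank $l$, apply the choice of $\gamma$ to the vector $(x_0,x_1^{(l)},\dots,x_K^{(l)})$. The total is at most
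$$\gamma\sum_{i,l}\pi_i\,d(x_0,x_i^{(l)})=\gamma\sum_i\sum_{t=k}^T\pi_i\,d(x_0,x_i^t).$$
Integrating over $\mathcal X$ proves (9).

*Step 2: One round.* Pick $p_i^*\in\mathcal P_i$ with error at most $\varepsilon$. We have
$$m_i^t-q=(1-s_i)(q_i-q)+\sum_jA_{ij}(p_j^{t-1}-q).$$
Applying (3) to $p_i^t$ and to $p_i^*$ gives
$$\begin{aligned}e_i^t={}&G_i^t+\big[D(m_i^t,p_i^t)-D(m_i^t,p_i^*)\big]+D(q,p_i^*)\\&+(1-s_i)\int(q_i-q)\big(\psi'(p_i^t)-\psi'(q)\big)\,d\mu-\int(m_i^t-q)\big(\psi'(p_i^*)-\psi'(q)\big)\,d\mu.\end{aligned}$$
The bracket has expectation at most $\xi$. By Cauchy–Schwarz, the last line is at most
$$C\sqrt\varepsilon\Big(\sqrt\varepsilon+\sqrt{e_i^t}+\sum_j\sqrt{e_j^{t-1}}\Big).$$
Let $E_t=\sum_i\pi_i\mathbb Ee_i^t$, $\bar\varepsilon=\varepsilon+\xi$ and $\eta=(1-\gamma)/4$. Young's inequality yields
$$E_t\le\sum_i\pi_i\mathbb EG_i^t+\eta(E_t+E_{t-1})+C\bar\varepsilon.$$
Sum over $t$ and use (9). Since $\gamma+2\eta<1$, there is a constant $M$ such that
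$$\sum_{t=k+1}^TE_t\le ME_k+M(T-k)\bar\varepsilon\qquad(0\le k<T).\tag{10}$$

*Step 3: From sums to single rounds.* Fix $T\ge1$ and let $R_k=\sum_{t=k}^T(E_t-M\bar\varepsilon)$. By (10),
$$R_{k+1}\le ME_k=M(R_k-R_{k+1})+M^2\bar\varepsilon.$$
With $\beta=M/(M+1)$, this says $R_{k+1}\le\beta R_k+(1-\beta)M^2\bar\varepsilon$. Since $R_1\le ME_0$, we obtain
$$E_T-M\bar\varepsilon=R_T\le\beta^{T-1}ME_0+M^2\bar\varepsilon.\qquad∎$$

### C.5 Proof of Theorem 4.4

The condition $\Gamma>1$ supplies incorrect densities that fit their own training mixtures better than the truth does. We use the clock to spread these densities over a growing part of the sample space.

**Lemma C.3 (Self-confirming densities).** *If $\Gamma>1$, there are densities $q$ and $\mathbf f=(f_1,\dots,f_K)$ with $S_i(\mathbf f,f_i)>0$ for every $i$.*

*Proof.* For $x\in J^{K+1}$, let
$$H_i(x)=\sum_jA_{ij}(x_j-x_0)\big(\psi'(x_i)-\psi'(x_0)\big)-d(x_0,x_i).$$
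Suppose the convex hull of the vectors $H(x)\in\mathbb R^K$ misses the open positive orthant. Separation then gives a nonzero $\pi\ge0$ with $\pi\cdot H(x)\le0$ for all $x$.

If $\pi>0$, this says $\Gamma\le1$, a contradiction. Otherwise, strong connectivity gives $i,j$ with $\pi_i>0$, $\pi_j=0$ and $A_{ij}>0$. Take $x_j=B$, $x_i=1+\eta$, and all other coordinates equal to one. For small $\eta>0$,
$$\pi\cdot H(x)=\pi_iA_{ij}(B-1)\psi''(1)\,\eta+o(\eta)>0,$$
which is again a contradiction.

Hence some finitely supported probability measure on $J^{K+1}$ gives every $H_i$ a positive mean. Regard the coordinates as functions $q,f_1,\dots,f_K$ on this space, and apply Lemma C.1 with small $\sigma$. ∎

*Step 1: Attaching the clock.* Let $Y$ be the disjoint union of the space from Lemma C.3, with mass $1-\alpha$, and a clock of period $P$, with mass $\alpha$. On each part, let $q$ be the real density of that part. For $k\in\mathbb Z/P\mathbb Z$, let $F_i^k$ equal $f_i$ on the first part and the $k$-th clock density of model $i$ on the second. All of these are densities on $Y$.

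Write $G_i(k,l)=G_i(\mathbf F^k,F_i^l)$. By the proof of Thm. 3.3(a), there are numbers $U_i,V_i$ and $\nu>0$ such that
$$D(q,F_i^k)=V_i,\qquad G_i(k,k+1)=U_i,\qquad G_i(k,l)\le U_i-\nu\quad(l\not\equiv k+1).\tag{11}$$
All integrands are bounded uniformly in $P$, so
$$U_i-V_i\ge(1-\alpha)S_i(\mathbf f,f_i)-C\alpha,\qquad 0<V_i\le C.$$
First fix $\alpha$ so that this lower bound is positive for all $i$. Then fix $P$ so large that $(P-1)(U_i-V_i)>V_i$ for all $i$. Finally, fix $g>1$ so close to one that
$$U_i-gV_i>\max\big\{0,\ U_i-V_i-\nu,\ g^{1-P}(U_i-V_i)\big\}\quad\text{for all }i.\tag{12}$$
The third inequality can be met because its two sides agree at $g=1$, where their difference has derivative $(P-1)(U_i-V_i)-V_i>0$.

*Step 2: The classes.* Let $\mathcal X=Y\times[0,1]$ and $q(y,u)=q(y)$. The *states* are the integers $k\le P-1$. The successor of $k$ is $k^+=k+1$, except that $(P-1)^+=0$. Set
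$$a_k=\min\{1,g^k\},\qquad p_{i,k}(y,u)=\begin{cases}F_i^k(y)&u\le a_k,\\q(y)&u>a_k.\end{cases}$$
Let $\mathcal P_i$ consist of these densities together with $q$, which we label $p_{i,-\infty}$, with $a_{-\infty}=0$. The error of $p_{i,k}$ is $a_kV_i$. When all models are in state $k$, the score of candidate $l$ is
$$S_i(k,l)=\min(a_k,a_l)\,G_i(k,l)-a_lV_i,\qquad S_i(k,-\infty)=0.$$

*Step 3: The successor wins by a margin.* We claim that
$$S_i(k,k^+)-S_i(k,l)\ge c\max(a_k,a_l)\quad\text{for all }l\ne k^+.\tag{13}$$
Drop the index $i$. Since $a_k\le a_{k^+}\le ga_k$,
$$S(k,k^+)=a_kU-a_{k^+}V\ge a_k(U-gV).$$
We first show that the gap is at least $ca_k$. For $l=-\infty$ this follows from (12). The other cases are as follows, with congruences taken modulo $P$.

- If $l\not\equiv k+1$, then $S(k,l)\le a_k\max\{0,U-V-\nu\}$ by (11). Now use (12).
- If $l\equiv k+1$ and $l>k^+$, then $k^+\le l-P<0$, so $a_l\ge ga_{k^+}$. The gap is $(a_l-a_{k^+})V\ge(g-1)a_kV$.
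- If $l\equiv k+1$, $l<k^+$ and $k<0$, then $l\le k+1-P$. Hence $S(k,l)=a_l(U-V)\le a_kg^{1-P}(U-V)$. Now use (12).
- If $l\equiv k+1$, $l<k^+$ and $k\ge0$, then $l<0$ and $a_k=a_{k^+}=1$. The gap is $(1-a_l)(U-V)\ge(1-1/g)(U-V)$.

This proves (13) when $a_l\le2a_kU/V$. For larger $a_l$, we have $S(k,l)\le a_kU-a_lV\le-a_lV/2$, and (13) follows as well.

*Step 4: Part (a).* Start all models in state $-N$. By (13), they all move to the successor state in every round, which gives the stated errors. The orbit is unchanged if the classes are restricted to the states $-N,\dots,P-1$. In those classes, state $-N$ has strictly the smallest error.

*Step 5: Part (c) and the pre-training error.* For model $i$, let $\hat S(l)$ be the sample mean of $\ell(q,X)-\ell(p_{i,l},X)$. This variable is the sum of a function bounded by $C\,\mathbf 1\{u\le a_l\}$ and a constant bounded by $Ca_l$. Almost surely $\hat S(l)\to0=\hat S(-\infty)$ as $l\to-\infty$, so an empirical minimizer exists.

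For any training density,
$$\mathbb E\sup_l|\hat S(l)-\mathbb E\hat S(l)|\le\sum_lC\sqrt{a_l/n}\le Cn^{-1/2}.$$
The excess loss of the empirical minimizer is at most twice this supremum, which proves (c).

Under $q$, the mean of $\hat S(l)$ is $-a_lV_i$, and each summand has variance at most $Ca_l$. Bernstein's inequality gives $\Pr[\hat S(l)\ge0]\le e^{-cna_l}$. Hence
$$\mathbb Ee_i^0\le\sum_la_lV_i\,e^{-cna_l}\le C/n.$$

*Step 6: One round with finite samples.* Suppose all models are in state $k$, with $na_k\ge1$. The summands of $\hat S(k^+)-\hat S(l)$ are bounded and have variance at most $C\max(a_k,a_l)$. By (13) and Bernstein's inequality,
$$\Pr[\hat S(l)\ge\hat S(k^+)]\le e^{-cn\max(a_k,a_l)}\qquad(l\neq k^+).\tag{14}$$

Fix a small constant $\eta>0$. All candidates with $a_l\le\eta a_k$ satisfy the common bound
$$\hat S(l)\le C\big(\eta a_k+n^{-1}\#\{\text{samples with }u\le\eta a_k\}\big).$$
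For small $\eta$, the mean of the right side is at most $S_i(k,k^+)/2$. One further application of Bernstein's inequality therefore excludes all these candidates, except with probability $e^{-cna_k}$.

The remaining values $a_l$ lie on a geometric grid above $\eta a_k$, and each is taken by at most $P$ states. Summing (14) over these states and over the models gives
$$\Pr[\text{for some model, }k^+\text{ is not the unique empirical minimizer}]\le Ce^{-cna_k}.\tag{15}$$

*Step 7: Sampling noise starts the collapse.* With the constants of (15), choose $M\ge1$ such that $\sum_{j\ge0}Ce^{-cMg^j}\le1/4$. For large $n$, there is a state $k_0<0$ with $M\le na_{k_0}<gM$.

Let $m_i$ be the training mixture of model $i$ when all models are in state $k_0$. Let $\mathcal E_i$ be the set of samples for which $k_0^+$ is the unique empirical minimizer of model $i$. By (15), $m_i^{\otimes n}(\mathcal E_i)\ge1/2$.

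Since $m_i=q$ outside $\{u\le a_{k_0}\}$, we have $\int m_i^2/q\,d\mu\le1+B^3a_{k_0}$. Cauchy–Schwarz gives
$$q^{\otimes n}(\mathcal E_i)\ge\frac{m_i^{\otimes n}(\mathcal E_i)^2}{(1+B^3a_{k_0})^n}\ge\tfrac14e^{-B^3gM}.$$
So, with probability bounded away from zero, pre-training *on real data alone* puts all $K$ models in state $k_0^+$.

Given this event, (15) shows that all models follow the successor map for $T$ rounds, except with probability $1/4+CTe^{-cn}$. For $T\le e^{cn/2}$ and large $n$, this is at most $1/2$. After at most $\log n/\log g$ rounds the states are nonnegative, and the errors equal $V_i$. This proves (b). ∎

### C.6 Proofs of Proposition 4.5 and Corollaries 4.6 and 4.7

**Proof of Proposition 4.5.** (1) Let $\mathsf r$ and $\mathsf l$ be positive right and left Perron vectors of $\mathbf A$. In (2), take $x_0=1$ and $x_i=1+\eta\mathsf r_i$. As $\eta\to0$, the ratio tends to $2\rho(\mathbf A)$ for every $\pi$.

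For quadratic $\psi$, take $\pi_i=\mathsf l_i/\mathsf r_i$ and write $x_i-x_0=\mathsf r_iy_i$. The ratio equals
$$\frac{2\sum_{i,j}\mathsf l_iA_{ij}\mathsf r_j\,y_iy_j}{\sum_i\mathsf l_i\mathsf r_i\,y_i^2}\le\frac{\sum_{i,j}\mathsf l_iA_{ij}\mathsf r_j\,(y_i^2+y_j^2)}{\sum_i\mathsf l_i\mathsf r_i\,y_i^2}=2\rho(\mathbf A).$$

(2) Take $x_0=a$ and $x_i=b$ for all $i\ge1$. The ratio is $s\,(1+d(b,a)/d(a,b))$ for every $\pi$. It exceeds $2s$ for some pair unless $d$ is symmetric. If $d$ is symmetric, differentiating $d(a,b)=d(b,a)$ in $a$ gives $\psi'(b)=\psi'(a)+\psi''(a)(b-a)$, so $\psi$ is quadratic.

(3) Take $x_0=1/B$ and $x_i=B$ for all $i\ge1$. Then $\psi'(x_i)-\psi'(x_0)=2\log B$ and $d(x_0,x_i)\le B-1/B$. ∎

**Proof of Corollary 4.6.** For $L^2$, combine Thm. 4.2 with Prop. 4.5(1).

For MMD, let $\|\cdot\|$ be the kernel norm. If $\mathbf A$ is reversible, the argument with $\Phi$ in Appx. C.2 applies unchanged. In general, $\|p_i^t-m_i^t\|\le\|p_i^0-m_i^t\|$ implies
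$$\|p_i^t-q\|\le2\sum_jA_{ij}\|p_j^{t-1}-q\|+\|p_i^0-q\|.$$
This gives stability when $\rho(\mathbf A)<1/2$.

In the remaining case, take the finite $L^2$ example of Thm. 4.4(a). Its vectors $p_{i,k}-q$ span a finite-dimensional space. The bounded mean-zero functions form an infinite-dimensional inner product space under the kernel norm, so this span embeds into them by a linear isometry. Scale the images down until adding them to the constant function $1$ yields densities, and take $1$ as the real density. Mixtures and ratios of distances are preserved. The orbit therefore still amplifies the error by $g^N$, and $N$ is arbitrary. ∎

**Proof of Corollary 4.7.** Let $q\equiv1$ and $0<\tau<1/2$. Choose disjoint sets $R_0,\dots,R_K$, each of measure $b$, and put
$$f_i=\tau+\frac\tau b\mathbf 1_{R_0}+\frac{1-2\tau}b\mathbf 1_{R_i}.$$
Then $\log f_i\ge\log\tau+\mathbf 1_{R_0}\log(1/b)$. The training mixture $m_i$ of the profile $\mathbf f$ gives $R_0$ mass at least $s_i\tau$. Hence, for small $b$,
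$$S_i(\mathbf f,f_i)=\int m_i\log f_i\,d\mu\ge\log\tau+s_i\tau\log(1/b)>0.$$

Choose $B$ so that $J$ contains the values of every $f_i$. The proof of Thm. 4.4 uses $\Gamma>1$ only through Lemma C.3, so we may run it with this profile. The system is not conservative, because $K\ge2$ and the log loss is not quadratic.

In a nonnegative state, consider the copy of $R_i$ in the first part of $Y$. Model $i$ gives it probability at least $(1-\alpha)(1-2\tau)$. The real distribution and every other model give it probability at most $b$. Taking $\tau$, $b$ and $\alpha$ small proves the claim. ∎

### C.7 Proof of Proposition 5.1

Condition on the past and on $\tilde p$. Write $m=m_i^t$, $p^0=p_i^0$ and $\hat p=p_{\hat\alpha}$. Draw one more sample $X_{n+1}\sim m$, and set
$$L(\alpha)=\prod_{k=1}^{n+1}p_\alpha(X_k),\qquad Z=\int_0^1L(\alpha)\,d\alpha.$$
Since $p_\alpha$ is affine in $\alpha$,
$$\frac{p^0(X_{n+1})}{\hat p(X_{n+1})}=\frac1Z\int_0^1L(\alpha)\,\frac{p^0(X_{n+1})}{p_\alpha(X_{n+1})}\,d\alpha.$$
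The identity $p^0=p_\alpha+(1-\alpha)\partial_\alpha p_\alpha$ gives
$$L(\alpha)\sum_{k=1}^{n+1}\frac{p^0(X_k)}{p_\alpha(X_k)}=(n+1)L(\alpha)+(1-\alpha)L'(\alpha).$$
The integral of the right side is $(n+2)Z-L(0)\le(n+2)Z$. By exchangeability,
$$\mathbb E\int\frac{m\,p^0}{\hat p}\,d\mu\le1+\frac1{n+1}.\tag{16}$$
Jensen's inequality now yields
$$\mathbb E\,\mathrm{KL}(q\|\hat p)-\mathrm{KL}(q\|p^0)-\mathrm{KL}(q\|m)=\mathbb E\int q\log\frac{m\,p^0}{q\,\hat p}\,d\mu\le\frac1{n+1}.$$
By convexity, $\mathrm{KL}(q\|m)\le\sum_jA_{ij}e_j^{t-1}$. Therefore
$$\mathbb E\,\mathbf e^t\le\mathbf A\,\mathbb E\,\mathbf e^{t-1}+\mathbf e^0+\tfrac1{n+1}\mathbf 1.$$
The first claim follows by induction, because $\mathbf A$ is nonnegative with row sums below one.

Replacing $\alpha$ by $1-\alpha$ proves (16) with $\tilde p$ in place of $p^0$. Jensen's inequality then gives $\mathbb E\int m\log(\tilde p/\hat p)\,d\mu\le1/(n+1)$, which is the second claim. ∎
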